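# Learning Dictionaries for Big Patches via Coresets of Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset for dictionary learning replaces the patches of an image by a few of them, and its size is measured in patches. We ask how many *pixels* are needed. A dictionary of $k$ atoms for patches of $d$ pixels has $dk$ entries, and for arbitrary signals $\Omega(dk)$ pixels must be read. The patches of an image, however, overlap.

We prove that for patches taken at stride $r$, with fixed sparsity and additive error, the answer is $kr^2$ up to logarithmic factors. Thus, when all the patches are used, a random sample of nearly $k$ pixels determines the cost of every dictionary, and the patch size enters only through a logarithm. No model of the image and no incoherence of the dictionaries are assumed. For well-conditioned dictionaries we also construct, in polynomial time, a coreset that is stored in nearly $kr^2$ numbers.

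**Key words:** Sparsity, dictionary learning, coresets, overlapping patches

## 1 Introduction

Dictionaries for images are learned from patches. A $p\times p$ window is moved over the image in steps of $r$ pixels, and its contents become the columns of a matrix $Y\in\mathbb R^{d\times n}$, where $d=p^2$. One then seeks $D\in\mathbb R^{d\times k}$ that minimizes

$$\mathrm{cost}(Y,D)=\sum_{y\in Y}\mathrm{err}(y,D),\qquad \mathrm{err}(y,D)=\min_{\|x\|_0\le s}\|y-Dx\|^2 .$$

Feldman, Feigin and Sochen [8] proposed to run the learning algorithm on a coreset, a small weighted sample of the columns that approximates the cost of dictionaries up to an additive error. Their applications were high-definition images, large patches and streams that do not fit in memory. Their sample size is of order $dk/\varepsilon^2$, and each sampled patch occupies $d$ pixels.

For large patches the length of the columns therefore matters as much as their number. A summary of size $dk$ looks unavoidable, since that is the size of the dictionary that we wish to recover from it.

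A simple example suggests otherwise. Let the image repeat a random texture with $B$ pixels per period, and let $r=1$. Describing the texture takes $B$ numbers. But the window sees it in $B$ nearly orthogonal positions, so representing its patches takes about $B$ atoms. With $k$ atoms we can represent only about $k/B$ such textures, and together they contain about $k$ numbers, whatever $B$ is. We show that this accounting holds for every image and every dictionary.

## 2 Our contribution

Let $L=\log(2kp/\varepsilon)$ and

$$b=O\!\left(k\,(r^2+s^3)\,\varepsilon^{-6}L^3\right).\tag{1}$$

We first prove that there is a fixed catalogue of $2^b$ small matrices that contains, up to scale, a coreset with error $\varepsilon\|Y\|_F^2$ for every image; see Theorem 1. In particular, a nearly optimal dictionary can be named with $b$ bits.

We then show that a coreset is determined by

$$O\!\left(ks\,(r^2+s^3)\,\varepsilon^{-10}L^4\right)$$

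randomly chosen pixels; see Theorem 2. With non-uniform sampling the error is $\varepsilon\|Y\|_F^2$. For pixel values in $[-1,1]$, uniform sampling gives mean squared error $\varepsilon$ per pixel, and the rest of the image is never read. If $p$ grows while the other parameters are fixed, the whole sample is eventually smaller than one patch.

These results cover all dictionaries, but the coreset is recovered by exhaustive search. For well-conditioned dictionaries, and for all dictionaries when $s=1$, Theorem 3 builds a coreset with a short description in polynomial time.

Finally, Theorem 4 shows that $\Omega(kr^2)$ pixels, or bits, are necessary even to output one good dictionary. The dependence on $k$ and $r$ is thus optimal up to logarithms, from full overlap ($r=1$) to disjoint patches ($r=p$).

## 3 Patches and earlier summaries

**Arbitrary signals.** Generalization bounds for dictionary learning [12, 19] count whole signals, as coresets do. The streaming algorithms of [7] have a $dk/\varepsilon$ term in their space. For clustering, [23] shows that $\Omega(dk)$ bits are needed to store the cost function up to relative error. Compressive dictionary learning [18] keeps a few measurements of each signal. None of these results uses the overlap of patches.

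**Short dictionaries.** Image-signature dictionaries and epitomes [1, 3] save parameters by restricting the form of the dictionary. Our guarantees compare with unrestricted dictionaries.

**Stationary data.** Keogh and Lin [15] observed that clustering the sliding windows of a time series gives centers that say little about the input, and Idé [13] gave a spectral explanation. Theorem 1 is a worst-case bound in this spirit. Kapralov et al. [14] find a rank-$\tilde O(k)$ approximation of a positive semidefinite Toeplitz matrix from $\tilde O(k^2)$ of its entries, also by exhaustive search. Their error is nearly relative, but their problem concerns one subspace and a given covariance matrix. The cost of a sparse dictionary is not determined by the covariance.

To our knowledge, no summary of size nearly linear in $k$ and polylogarithmic in $d$ was known for patch dictionaries, even for $s=1$.

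## 4 Coresets for patch matrices

Fix integers $1\le r\le p$ and $1\le s\le k$, and let $0<\varepsilon<1/2$. An *image* is a real $N\times N$ array $I$, extended periodically, where $r$ divides $N$. For each of the $n=(N/r)^2$ positions $u\in(r\mathbb Z/N\mathbb Z)^2$, the *patch matrix* $Y$ has the column

$$y_u=\big(I(u+a)\big)_{a\in\{0,\dots,p-1\}^2}.$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms. As in [9], a coreset may carry a constant that does not depend on the query.

**Definition 1.** A matrix $C$ and a real number $\Delta$ form a *coreset of $Y$ with error $E$* if, for every $D\in\mathbb R^{d\times k}$,

$$|\mathrm{cost}(Y,D)-\mathrm{cost}(C,D)-\Delta|\le E .$$

The error $\varepsilon\|Y\|^2$ is the additive error of [8] for the initial dictionary $D_0=0$. Subtracting the mean column from $Y$ amounts to subtracting an $r$-periodic image from $I$. Our results therefore also apply to centered patches, for which $\|Y\|^2$ is the total variance.

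Let $D_S$ denote the columns of $D$ with indices in $S$. Let $h_D(y)$ be the largest norm of a projection of $y$ on $\mathrm{span}(D_S)$, over $|S|\le s$. For a matrix $A$ put $H_D(A)=(\sum_{y\in A}h_D(y)^2)^{1/2}$. Then $H_D$ is a seminorm, $H_D(A)\le\|A\|$, and

$$\mathrm{cost}(A,D)=\|A\|^2-H_D(A)^2 .$$

Define the pseudo-metric

$$\mathrm{gap}(A,A')=\sup_D\left|H_D(A)^2-H_D(A')^2\right| .$$

Any $C$, together with $\Delta=\|Y\|^2-\|C\|^2$, is a coreset with error $\mathrm{gap}(Y,C)$. For matrices of the same shape,

$$\left|H_D(A)^2-H_D(A')^2\right|\le(\|A\|+\|A'\|)\,H_D(A-A').\tag{2}$$

We use three known facts.

**Sign patterns** [17, 20]. Any $Q$ polynomials of degree at most $g$ in $P$ real variables realize at most $(O(gQ))^P$ sign vectors in $\{-,0,+\}^Q$.

**Sparsification** [2]. If $X$ has $K$ linearly independent rows, then some matrix $X_1$ of $O(K/\varepsilon^2)$ rescaled columns of $X$ satisfies $(1-\varepsilon)XX^T\preceq X_1X_1^T\preceq(1+\varepsilon)XX^T$.

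**Subspace embedding** [21]. Fix a $j$-dimensional subspace. With probability at least $1-\delta$, a scaled Gaussian matrix with $O(\eta^{-2}(j+\log(1/\delta)))$ rows preserves all squared norms in it up to a factor $1\pm\eta$.

## 5 Why does overlap help?

**Blocks.** Put $m=\lceil p/r\rceil$. A *block* is a real array indexed by $\mathbb Z_{2mr}^2$. The group $G=\mathbb Z_{2m}^2$ acts on blocks by the cyclic shifts $(T^tz)(a)=z(a+rt)$. Let $\mathcal T=\{0,\dots,m-1\}^2\subset G$, and let $R$ restrict a block to $\{0,\dots,p-1\}^2$.

For a family of blocks $z=(z_u)$, let $Z(z)$ be the matrix with columns

$$m^{-1}T^tz_u,\qquad\text{indexed by the pairs }(u,t),\ t\in\mathcal T .$$

Then $\|Z(z)\|^2=\sum_u\|z_u\|^2$.

The *blocks of the image* are given by $z_u(a)=I(u+a)$, $a\in\{0,\dots,2mr-1\}^2$. They satisfy $RT^tz_u=y_{u+rt}$ for $t\in\mathcal T$. Hence $RZ(z)$ consists of $m^2$ copies of each column of $Y$, divided by $m$. Every pixel occurs $4m^2$ times in the blocks, and at least $\lfloor p/r\rfloor^2\ge m^2/4$ times in the patches. Therefore

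$$\mathrm{gap}(Y,RZ(z))=0,\qquad\|RZ(z)\|=\|Y\|,\qquad\|Z(z)\|\le4\|Y\|.\tag{3}$$

**Bands.** The group $G$ permutes the entries of a block freely, with $r^2$ orbits. So the complex blocks split into orthogonal spaces $V_\chi$ of dimension $r^2$, one for each character $\chi$ of $G$, and $T^t$ acts on $V_\chi$ as the scalar $\chi(t)$. A *band* is the space of real blocks in $V_\chi+V_{\bar\chi}$. There are at most $4m^2$ bands, each of dimension at most $2r^2$. We fix a basis for each.

**Lemma 1.** *Suppose that every band component of a block $z$ has squared norm at most $\beta$. Then for all vectors $\xi_t\in\mathbb R^K$,*

$$\Big\|\sum_{t\in\mathcal T}m^{-1}(T^tz)\,\xi_t^T\Big\|^2\le4\beta\sum_{t\in\mathcal T}\|\xi_t\|^2 .$$

*Proof.* Write $z=\sum_\chi z_\chi$ with $z_\chi\in V_\chi$, so that $\|z_\chi\|^2\le\beta$. The left side equals $m^{-2}\sum_\chi\|z_\chi\|^2\|\sum_t\chi(t)\xi_t\|^2$. By Parseval's identity on $G$, we have $\sum_\chi\|\sum_t\chi(t)\xi_t\|^2=4m^2\sum_t\|\xi_t\|^2$. ∎

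Rank the band components of a block $z$ by decreasing norm. The component of rank $j$ has squared norm at most $\|z\|^2/j$. Let $z^{(l)}$ be the sum of the components of ranks $2^l,\dots,2^{l+1}-1$, where missing ranks contribute zero.

Storing $z^{(l)}$ takes $2^l$ components, but by Lemma 1 averaging over its shifts reduces variance by a factor of order $2^l$. We can thus sample the expensive levels less often, as in multilevel Monte Carlo [11].

---

**Algorithm 1** `Library`$(z,B)$

**Input:** a nonzero family of blocks $z$, and $B=2^\ell$.
**Output:** a list of blocks, called *filters*, with at most $\ell B$ band components in total.

For each $l=0,\dots,\ell-1$, draw $B/2^l$ independent positions $u$ with probabilities $\pi_u=\|z_u\|^2/\|Z(z)\|^2$. For each draw, store the filter $z_u^{(l)}$.

---

**Lemma 2.** *Let $Z=Z(z)$. Let $\Xi$ be a fixed matrix with $K$ orthonormal rows, whose columns $\xi_{u,t}$ are indexed like those of $Z$. For each filter $z_u^{(l)}$ in the library, draw $2^l$ independent uniform shifts $t\in\mathcal T$. Summing over the resulting $\ell B$ triples, put*

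$$\widehat M=\sum_{(l,u,t)}\frac{m}{B\pi_u}\,\big(T^tz_u^{(l)}\big)\,\xi_{u,t}^T .\tag{4}$$

*Then*

$$\mathbb E\,\|\widehat M-Z\Xi^T\|^2\le\frac{(5\ell+4)K}{B}\,\|Z\|^2 .$$

*Proof.* Put $\kappa_u=\sum_t\|\xi_{u,t}\|^2$, so that $\sum_u\kappa_u=K$. Level $l$ contributes to (4) the average of $B/2^l$ independent copies of

$$F_l=\frac{m}{2^l\pi_u}\sum_{j=1}^{2^l}\big(T^{t_j}z_u^{(l)}\big)\,\xi_{u,t_j}^T .$$

Given $u$, the mean of $F_l$ is $\pi_u^{-1}\sum_tm^{-1}(T^tz_u^{(l)})\xi_{u,t}^T$. By Lemma 1, its squared norm is at most $4\|z_u\|^2\kappa_u/(2^l\pi_u^2)$. Since the shifts are independent, the conditional variance is at most $\|z_u\|^2\kappa_u/(2^l\pi_u^2)$. Hence

$$\mathbb E\|F_l\|^2\le\frac5{2^l}\sum_{u:\,\pi_u>0}\frac{\|z_u\|^2\kappa_u}{\pi_u}\le\frac{5K\|Z\|^2}{2^l}.$$

Each of the $\ell$ independent levels therefore has variance at most $5K\|Z\|^2/B$.

The bias $Z\Xi^T-\mathbb E\widehat M$ is the contribution of the components of rank at least $B$. By Lemma 1 and Cauchy–Schwarz, its norm is at most

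$$\sum_u2\|z_u\|\sqrt{\kappa_u/B}\le2\|Z\|\sqrt{K/B}.$$

Adding the variance and the squared bias proves the lemma. ∎

## 6 Pixel sample for a single k-dictionary query

We apply non-uniform sampling twice, first to the patches and then to the pixels within a patch. Let $w$ be a nonzero image with $w\ge I^2$ at every pixel. Put $W_u=\sum_{a\in\{0,\dots,p-1\}^2}w(u+a)$ and $W=\sum_uW_u$. The two main choices are:

- $w=I^2$, which gives $W=\|Y\|^2$;
- $w=1$ for an image with values in $[-1,1]$, which gives uniform sampling and $W=nd$.

---

**Algorithm 2** `PixelSample`$(I,w,n_0,q)$

**Input:** $I$, $w$ and two positive integers $n_0,q$.
**Output:** $W$ and a record of $n_0q$ pixels.

Draw $n_0$ independent positions $u$ with probabilities $W_u/W$. For each of them, record $W_u$ and draw $q$ independent offsets $a$ with probabilities $w(u+a)/W_u$. For each offset, record $a$, $I(u+a)$ and $w(u+a)$.

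---

Inner products are estimated from sampled coordinates as in [5].

**Lemma 3.** *For a suitable $q=O(s\varepsilon^{-2}L)$ and every fixed $D$, we can compute from $D$ and the sample a number $\hat g(D)$ such that*

$$\Pr\big[\,|\hat g(D)-H_D(Y)^2/W|>6\varepsilon\,\big]\le2e^{-2n_0\varepsilon^2}.$$

*Proof.* Fix a sampled position $u$ and put $\bar y=y_u/\sqrt{W_u}$, so that $\|\bar y\|\le1$. Let $\mathcal V$ be a union of $\varepsilon$-nets of the unit balls of the spaces $\mathrm{span}(D_S)$, $|S|=s$, with $|\mathcal V|\le(3k/\varepsilon)^s$. Then $\max_{v\in\mathcal V}\langle v,\bar y\rangle$ is within $\varepsilon$ of $h_D(\bar y)$.

For $v\in\mathcal V$ and a random offset $a$, the variable $v_aI(u+a)\sqrt{W_u}/w(u+a)$ has mean $\langle v,\bar y\rangle$. Its second moment is at most $\|v\|^2\le1$, because $I^2\le w$. So with $q=O(\varepsilon^{-2}\log(|\mathcal V|/\varepsilon))$ offsets, medians of means estimate all these inner products within $\varepsilon$, with probability at least $1-\varepsilon$.

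Let $\hat h$ be the largest estimate, clipped to $[0,1]$. On this event $|\hat h-h_D(\bar y)|\le2\varepsilon$. Hence $\mathbb E[\hat h^2\mid u]$ is within $5\varepsilon$ of $h_D(\bar y)^2$, whose mean over $u$ is $H_D(Y)^2/W$. Let $\hat g(D)$ be the average of $\hat h^2$ over the $n_0$ positions, and apply Hoeffding's inequality. ∎

## 7 Pixel sample for all k-dictionary queries

A union bound over dictionaries would bring back the factor $dk$. We instead bound the number of different *cost functions* that images can have.

We first need to sample whole columns with no dependence on $d$. The proof projects a packing to low dimension and counts sign patterns there. Lin, Mirrokni and Woodruff [16] use this method for a single subspace.

**Lemma 4.** *There is $c=O(ks^2\varepsilon^{-4}\log^2(2k/\varepsilon))$ with the following property. Let $A\neq0$ be a matrix. Draw $c$ independent columns with probabilities proportional to their squared norms, and rescale each to norm $\|A\|/\sqrt c$. With probability at least $9/10$, the resulting matrix $C$ satisfies $\mathrm{gap}(A,C)\le\varepsilon\|A\|^2$.*

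*Proof.* Assume that $\|A\|=1$, and let $v_1,\dots,v_c$ be the sampled columns scaled to unit norm. Then

$$\mathrm{gap}(A,C)=\sup_D\Big|\frac1c\sum_j\mathrm{err}(v_j,D)-\mathbb E\,\mathrm{err}(v_1,D)\Big| .$$

Fix the $v_j$ and put $\eta=\varepsilon/40$. Take a maximal family of $J$ dictionaries whose error vectors $(\mathrm{err}(v_j,D))_j$ are pairwise more than $\eta$ apart in $\ell_\infty$.

Let $\Phi$ be a scaled Gaussian matrix with $d'=O(\eta^{-2}(s\log2k+\log c))$ rows. For a fixed $D$, with probability at least $1/2$ it preserves squared norms up to $1\pm\eta/4$ on all the spaces $\mathrm{span}(D_S,v_j)$, $|S|\le s$. So one $\Phi$ does this for half of the family. For that half, the vectors $(\mathrm{err}(\Phi v_j,\Phi D))_j$ lie in $[0,2]^c$ and are pairwise more than $\eta/2$ apart.

Write $\mathrm{gr}$ for the Gram determinant, with $\mathrm{gr}(\emptyset)=1$. For $D'\in\mathbb R^{d'\times k}$, we have $\mathrm{err}(v,D')\le\tau$ if and only if some $S$ with $|S|\le s$ satisfies

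$$\mathrm{gr}(D'_S)>0\quad\text{and}\quad\mathrm{gr}(D'_S,v)-\tau\,\mathrm{gr}(D'_S)\le0 .$$

These are polynomials of degree at most $2s$ in the $d'k$ entries of $D'$. Their signs, for $v=\Phi v_j$ and $\tau\in\frac\eta2\mathbb Z\cap[0,2]$, distinguish the members of our half of the family. By the sign pattern bound,

$$\log(2J)=O\!\left(k\eta^{-2}\big(s\log2k+\log(c/\eta)\big)^2\right),$$

uniformly in the sample. Denote this bound by $V$.

By maximality, the family is an $\eta$-cover of all error vectors. Symmetrization and Massart's finite class lemma give $\mathbb E\,\mathrm{gap}(A,C)\le2\eta+2\sqrt{2V/c}$. This is at most $\varepsilon/10$ for the stated $c$, and Markov's inequality completes the proof. ∎

**Theorem 1.** *There is a set $\mathcal C$ of at most $2^b$ matrices, with $b$ as in (1), that depends only on $p,r,k,s,\varepsilon$ and has the following property. For every image with $\|Y\|\le1$, some $C\in\mathcal C$ satisfies $\mathrm{gap}(Y,C)\le\varepsilon$. Each matrix in $\mathcal C$ has $O(ks^2\varepsilon^{-4}L^2)$ columns.*

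*Proof.* It suffices to obtain a gap of $O(\varepsilon)$. Let $Z$ be the matrix of the blocks of the image. By (3), we may replace $Y$ by $Y'=RZ$, and $\|Z\|\le4$.

**Step 1: one sparse code serves all dictionaries.** We use the energy increment argument of Frieze and Kannan [10]. Start with an empty matrix $X$, and let $\Pi$ always denote the orthogonal projection on its row space.

Suppose that $H_D(Y'-Y'\Pi)>\varepsilon$ for some $D$. Let $X'$ consist of optimal $s$-sparse codes, with respect to $D$, of the columns of $Y'-Y'\Pi$. Append the $k$ rows of $X'$ to $X$. The rows of $Y'\Pi+DX'$ lie in the new row space, so the new squared residual is at most

$$\|Y'-Y'\Pi-DX'\|^2<\|Y'-Y'\Pi\|^2-\varepsilon^2 .$$

The process stops after at most $\varepsilon^{-2}$ steps. After deleting dependent rows, $X$ has $K\le k/\varepsilon^2$ independent rows and at most $\sigma=\lfloor s/\varepsilon^2\rfloor$ nonzero entries in each column. By (2),

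$$\mathrm{gap}(Y',Y'\Pi)\le2\varepsilon .$$

We include the zero matrix in $\mathcal C$, which settles the case $K=0$.

**Step 2: regression on the library.** Put $\Gamma=XX^T$ and $\Xi=\Gamma^{-1/2}X$. Then $\Xi$ has orthonormal rows and $\Pi=\Xi^T\Xi$. By Lemma 2, for a fixed $B=2^\ell=O(k\varepsilon^{-4}L)$ some outcome of the sampling satisfies $\|\widehat M-Z\Xi^T\|\le\varepsilon$. By (4),

$$R\widehat M=A\Gamma^{-1/2},\qquad A=\sum_{(l,u,t)}(RT^tg_{l,u})\,x_{u,t}^T ,\tag{5}$$

where $g_{l,u}=\frac m{B\pi_u}z_u^{(l)}$ are the rescaled filters and $x_{u,t}$ are columns of $X$.

Let $X_1$ be a sparsification of $X$, and put $Q=\Gamma^{1/2}(X_1X_1^T)^{-1}\Gamma^{1/2}$. Its eigenvalues are within $2\varepsilon$ of $1$. Define

$$\widehat Y=A(X_1X_1^T)^{-1}X=R\widehat MQ\,\Xi .$$

Since $\|R\widehat M-Y'\Xi^T\|\le\varepsilon$ and $\|Y'\Xi^T\|\le1$,

$$\|\widehat Y-Y'\Pi\|=\|R\widehat MQ-Y'\Xi^T\|\le2\varepsilon+2\varepsilon .$$

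Hence $\|\widehat Y\|\le3$ and, by (2), $\mathrm{gap}(Y,\widehat Y)=O(\varepsilon)$. If $\widehat Y=0$ we are done.

**Step 3: few columns.** Apply Lemma 4 to $\widehat Y$. We obtain

$$C_0=A(X_1X_1^T)^{-1}X_2,\qquad\|C_0\|\le3,\qquad\mathrm{gap}(Y,C_0)=O(\varepsilon),\tag{6}$$

where $X_2$ consists of $c$ rescaled columns of $X$.

**Step 4: counting.** The matrix $C_0$ is a function of the coordinates of the filters, and of the nonzero entries of the sparse columns in (5), $X_1$ and $X_2$. The number of these real parameters is at most

$$P=O\big(\ell B(r^2+\sigma)+k\sigma\varepsilon^{-4}+c\sigma\big)=O\big(k(r^2+s^3)\varepsilon^{-6}L^2\big).$$

The remaining data are discrete: the dimensions of $X_1$, the bands of each filter, the $\ell B$ shifts, and the supports of the sparse columns. There are $2^{O(PL)}$ choices for them. The positions $u$ are not needed to evaluate (6), so $N$ plays no role.

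The matrix $X_1$ may be arbitrarily ill-conditioned, so we do not round the parameters. We round each *entry of $C_0$* down to a multiple of $\gamma=\varepsilon/\sqrt{dc}$. The result $C$ satisfies $\|C-C_0\|\le\varepsilon$, and so $\mathrm{gap}(Y,C)=O(\varepsilon)$.

Fix the discrete data. By Cramer's rule, the entries of $C_0$ are ratios $f_{ij}/f_0$ of polynomials of degree at most $2K+1$ in the parameters, where $f_0=\det(X_1X_1^T)>0$. So $C$ is determined by the signs of

$$f_{ij}-\tau f_0,\qquad\tau\in\gamma\mathbb Z\cap[-4,4].$$

Both the number and the degree of these polynomials are $2^{O(L)}$. By the sign pattern bound, at most $2^{O(PL)}$ matrices $C$ arise.

Let $\mathcal C$ consist of zero and the roundings of all matrices of the form (6) with norm at most $3$, over all discrete data and all parameter values. Then $\log|\mathcal C|=O(PL)$, which is (1). ∎

**Corollary 1.** *There is a fixed list of $2^b$ dictionaries such that, for every image, some $D$ in the list satisfies*

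$$\mathrm{cost}(Y,D)\le\inf_{D'}\mathrm{cost}(Y,D')+3\varepsilon\|Y\|^2 .$$

*Proof.* For each $C\in\mathcal C$, list a dictionary whose cost on $C$ is within $\varepsilon$ of the infimum. Scale the image so that $\|Y\|=1$ and apply Theorem 1. ∎

We select from the catalogue by the minimum distance method of Yatracos [22].

**Theorem 2.** *Run `PixelSample` with $q$ as in Lemma 3 and a suitable $n_0=O(\varepsilon^{-2}(b+\log(1/\delta)))$. Its output determines a pair $(C,\Delta)$ that, with probability at least $1-\delta$, is a coreset of $Y$ with error $17\varepsilon W$. For constant $\delta$, the sample has $O(ks(r^2+s^3)\varepsilon^{-10}L^4)$ pixels.*

*Proof.* For every pair $C_1,C_2\in\mathcal C$, fix a *test dictionary* $D$ with

$$|H_D(C_1)^2-H_D(C_2)^2|\ge\mathrm{gap}(C_1,C_2)-\varepsilon .$$

There are at most $4^b$ tests, and they do not depend on the sample.

The matrix $\bar Y=Y/\sqrt W$ is a patch matrix of norm at most $1$. By Lemma 3, with probability at least $1-\delta/2$ every test satisfies $|\hat g(D)-H_D(\bar Y)^2|\le6\varepsilon$. Assume this event.

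Choose $\widehat C\in\mathcal C$ that minimizes the maximum of $|H_D(\widehat C)^2-\hat g(D)|$ over the tests. Theorem 1 provides $C^*\in\mathcal C$ with $\mathrm{gap}(\bar Y,C^*)\le\varepsilon$, and for $C^*$ this maximum is at most $7\varepsilon$. Therefore $H_D(\widehat C)^2$ and $H_D(C^*)^2$ differ by at most $14\varepsilon$ on every test, including the test of this pair. It follows that $\mathrm{gap}(\widehat C,C^*)\le15\varepsilon$. So $C=\sqrt W\,\widehat C$ satisfies $\mathrm{gap}(Y,C)\le16\varepsilon W$.

To find $\Delta$, let $\hat e$ be the average of $I(u+a)^2/w(u+a)$ over the first offset of each sampled position. These ratios are independent, lie in $[0,1]$ and have mean $\|Y\|^2/W$. Thus $|\hat eW-\|Y\|^2|\le\varepsilon W$ with probability at least $1-\delta/2$. Take $\Delta=\hat eW-\|C\|^2$. ∎

## 8 Coresets in polynomial time

Algorithm 1 is fast, and it does not use the code $X$. We now combine it with matching pursuit. Sampling from residuals follows [6], and greedy pursuit under a bound on the coefficients was analyzed for dictionaries by Bhaskara and Tai [4]. The new point is that the filters have a short total description.

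For $\lambda\ge1$, let $\mathcal D_\lambda$ be the set of dictionaries with unit columns such that $\|x\|\le\lambda\|Dx\|$ for every $s$-sparse $x$. When $s=1$, this holds for all dictionaries with unit columns, with $\lambda=1$. If $D\in\mathcal D_\lambda$ has columns $d_i$, then

$$h_D(y)\le\lambda\sqrt s\,\max_i|\langle d_i,y\rangle| .\tag{7}$$

Put $\eta=\varepsilon/(\lambda\sqrt s)$. Take the smallest $B=2^\ell$ with $(5\ell+4)k/B\le\eta^2/64$, and let $\theta=\eta^4/(1024\ell)$.

---

**Algorithm 3** `PursuitCoreset`$(I,\varepsilon,\lambda)$

**Input:** an image, scaled so that its blocks satisfy $\|Z(z)\|=1$.
**Output:** a matrix $C$ that satisfies Theorem 3.

1. Set $e_u=z_u$ for every $u$.
2. If $e=0$, go to line 5. Otherwise run `Library`$(e,B)$ independently $\lceil\log_2(20/\theta)\rceil$ times. Let $\mathcal G$ consist of the blocks $T^tg/\|g\|$, for all $t\in G$ and all nonzero filters $g$ obtained.
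3. Put $\gamma_u=\max_{g\in\mathcal G}|\langle g,e_u\rangle|$. If $\sum_u\gamma_u^2<\theta$, go to line 5.
4. Subtract from each $e_u$ its projection on a maximizing $g$. Go to line 2.
5. Return the sample of Lemma 4 from $RZ(z-e)$, or zero if this matrix is zero.

---

**Theorem 3.** *Algorithm 3 uses a number of arithmetic operations polynomial in $N,p,k,\lambda,1/\varepsilon$. With probability at least $4/5$, its output and $\Delta=\|Y\|^2-\|C\|^2$ satisfy Definition 1 for all $D\in\mathcal D_\lambda$, with error $O(\varepsilon)\|Y\|^2$. The matrix $C$ can be stored in*

$$kr^2\cdot\mathrm{poly}(\lambda,s,1/\varepsilon,\log2k)$$

*numbers and expanded from them in polynomial time.*

*Proof.* Line 4 decreases $\sum_u\|e_u\|^2$ by at least $\theta$, so it is executed at most $1/\theta$ times. We store the filters of all rounds. For each of the $c$ output columns we also store one filter name, shift and coefficient per round. The total is

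$$O\big(\theta^{-1}\log(1/\theta)\,\ell Br^2+c/\theta\big)$$

numbers. This proves the claims on size and time.

Call $e$ *regular* if all unit blocks $a_1,\dots,a_k$ satisfy $\sum_\alpha\max_i\langle a_i,Z_\alpha\rangle^2\le\eta^2$, where $Z_\alpha$ are the columns of $Z=Z(e)$. We claim that if $e$ is not regular, then a single library gives $\sum_u\gamma_u^2\ge\theta$ with probability at least $1/2$.

Take violating blocks $a_i$, and assign each column $\alpha$ to the class $S_i$ of a maximizing index $i$. Let row $i$ of $\Xi$ be the vector $(\langle a_i,Z_\alpha\rangle)_{\alpha\in S_i}$, extended by zeros and normalized. Zero rows are omitted. The rows are orthonormal, and we write $\xi_\alpha$ for the entry of row $i$ at $\alpha\in S_i$.

Let $M=Z\Xi^T$ have columns $M_i$, and put $\mu=\|M\|$. Since $\langle a_i,M_i\rangle^2=\sum_{\alpha\in S_i}\langle a_i,Z_\alpha\rangle^2$, we have $\mu\ge\eta$. By Lemma 2 and Markov's inequality, $\|\widehat M-M\|\le\mu/4$ with probability at least $3/4$.

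By (4), the column $\widehat M_i$ is a linear combination of members of $\mathcal G$. Let $\Lambda_i$ be the sum of the absolute values of its coefficients, and put $E_i=\sum_{\alpha\in S_i}\|Z_\alpha\|^2$. Then

$$\mathbb E\Lambda_i=\sum_{(u,t)\in S_i}|\xi_{u,t}|\sum_{l<\ell}\frac{\|e_u^{(l)}\|}m\le\sqrt\ell\sum_{\alpha\in S_i}|\xi_\alpha|\,\|Z_\alpha\|\le\sqrt{\ell E_i}.$$

Call $i$ *good* if $\Lambda_i\le16\sqrt{\ell E_i}$. Each index fails to be good with probability at most $1/16$. So, with probability at least $3/4$, the indices that are not good contribute at most $\mu^2/4$ to $\sum_i\|M_i\|^2$. When both events hold,

$$\sum_{i\text{ good}}\langle\widehat M_i,M_i\rangle\ge\frac{3\mu^2}4-\frac{\mu^2}4\ge\frac{\eta^2}2 .$$

On the other hand, $\mathcal G$ is closed under shifts, so every $g\in\mathcal G$ satisfies

$$|\langle g,M_i\rangle|\le\sum_{(u,t)\in S_i}|\xi_{u,t}|\frac{\gamma_u}m\le\Big(\sum_{(u,t)\in S_i}\frac{\gamma_u^2}{m^2}\Big)^{1/2}.$$

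Multiply by $\Lambda_i$, sum over the good indices, and use Cauchy–Schwarz with $\sum_iE_i\le1$. This gives $\eta^2/2\le16\sqrt\ell\,(\sum_u\gamma_u^2)^{1/2}$, which proves the claim.

A given round thus stops at a non-regular $e$ with probability at most $\theta/20$. There are at most $1+1/\theta$ rounds, so the final $e$ is regular with probability at least $9/10$.

In that case, (7) with $a_i=R^Td_i$ gives $H_D(RZ(e))\le\varepsilon$ for every $D\in\mathcal D_\lambda$. Also $\|RZ(z-e)\|\le2$. By (2), (3) and Lemma 4, except with a further probability of $1/10$, all these $D$ satisfy

$$|H_D(Y)^2-H_D(C)^2|\le3\varepsilon+4\varepsilon\le112\,\varepsilon\|Y\|^2 .\qquad∎$$

## 9 Overlapping vs. disjoint patches

The textures from the introduction show that the term $kr^2$ is necessary. Call $D$ *acceptable* for an image if

$$\mathrm{cost}(Y,D)\le\inf_{D'}\mathrm{cost}(Y,D')+\|Y\|^2/4 .$$

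**Theorem 4.** *There is an absolute constant $c_1$ such that the following holds whenever $\min(p^2,kr^2)\ge4c_1s\ln2k$, for a suitable $N$.*

*(i) A list that contains an acceptable dictionary for every $\pm1$ image has at least $e^{kr^2/1024}$ members.*

*(ii) A randomized adaptive algorithm that outputs an acceptable dictionary with probability at least $2/3$, for every $\pm1$ image, reads $\Omega(kr^2)$ pixels in the worst case.*

*Proof.* Put $\nu=\lceil\sqrt{c_1s\ln2k}/r\rceil$ and $\rho=r\nu$. Then $\rho\le p$ and $\nu^2\le k$. This is clear if $\nu=1$, and otherwise it follows from $\rho\le2\sqrt{c_1s\ln2k}$. Let $J=\lfloor k/\nu^2\rfloor$, so that $J\rho^2\ge kr^2/2$.

Take $N\ge100pJ$ divisible by $J\rho$, and divide the image into $J$ equal vertical stripes. Tile each stripe with its own independent, uniformly random texture in $\{\pm1\}^{\rho\times\rho}$. Then $\|Y\|^2=nd$.

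Of the patches that start in a stripe, at least 99% lie inside it. We call them *inner*. The inner patches of a stripe take at most $\nu^2$ values. Using all these values as atoms shows that the optimal cost is at most $nd/100$.

Now fix $D$. Say that it *fits* a stripe if some inner patch $y$ of that stripe has $h_D(y)\ge\sqrt d/2$. An inner patch equals $Fa$, where $a$ is the texture and $F$ is one of $\nu^2$ fixed copying matrices. Each has squared operator norm at most $\lceil p/\rho\rceil^2\le4d/\rho^2$. For a unit vector $v$, Hoeffding's inequality gives

$$\Pr\big[\langle v,Fa\rangle\ge\sqrt d/4\big]\le e^{-\rho^2/128}.$$

Take a $1/2$-net of at most $5^s$ points in the unit sphere of each $\mathrm{span}(D_S)$, $|S|=s$. For large $c_1$, a union bound shows that $D$ fits a given stripe with probability at most

$$k(5k)^se^{-\rho^2/128}\le\tfrac14e^{-\rho^2/256}.$$

If $D$ fits fewer than half of the stripes, its cost is at least $\frac12\cdot\frac{99}{100}\cdot\frac34\,nd>0.37\,nd$, and it is not acceptable. By independence, $D$ is therefore acceptable with probability at most

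$$2^J\Big(\tfrac14e^{-\rho^2/256}\Big)^{J/2}=e^{-J\rho^2/512}\le e^{-kr^2/1024}.$$

This proves (i). For (ii), fix the random bits of an algorithm that reads at most $Q$ pixels. It then has at most $2^Q$ possible outputs. Averaging over the random bits gives $2^Qe^{-kr^2/1024}\ge2/3$. ∎

A coreset with error at most $\|Y\|^2/10$ yields an acceptable dictionary, so these bounds apply to Theorems 1 and 2. For $r=p$ they give the bound $\Omega(dk)$ for arbitrary signals.

## 10 Conclusions

For fixed sparsity and accuracy, the information needed to learn a patch dictionary is, up to logarithms, the number of atoms times the square of the stride. Passing from disjoint patches to all patches multiplies the number of training signals by $d$, and yet it divides the worst-case number of pixels to be read by nearly $d$.

The results are asymptotic and the error is additive. The powers of $s$ and $1/\varepsilon$ are not optimized, and the bounds give no saving for $8\times8$ patches. It remains open whether the sample of Theorem 2 can be decoded in polynomial time.
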